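\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\newcommand{\Remp}{\mathcal R^{\mathrm{emp}}}
\newcommand{\Rmin}{\mathcal R^{*}}

\title{Empirical Sinkhorn Potentials Are Not Minimax Optimal:\\
Sharp Uniform Rates and an All-or-Nothing Threshold\\ for Lipschitz Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

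\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of entropic optimal transport potentials in the
quotient supremum norm, for Lipschitz costs on $[0,1]^d$, $d\ge5$, and marginal
densities bounded above and below. Put $m=n\eps^d$, where $n$ is the sample size
and $\eps$ the regularization. For $m\ge C\log(1/\eps)$ we show that the
worst-case risk of the empirical Sinkhorn estimator has exact order
$1/m+\eps\sqrt{\log(1/\eps)/m}$, while the minimax risk has exact order
$\eps\sqrt{\log(1/\eps)/m}$. To reach accuracy $\eps$, the empirical estimator
therefore needs $\eps^{-d-1}$ observations, whereas $\eps^{-d}\log(1/\eps)$ are
necessary and sufficient. The latter sample size is a threshold: for
$m=o(\log(1/\eps))$ the minimax risk is $\eps^{o(1)}$. All lower bounds hold for
the fixed cost $|x-y|$.
\end{abstract}

\section{Introduction}

Let $\cX=\cY=\Omega:=[0,1]^d$, and let $\lambda$ be Lebesgue measure on $\Omega$.
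For a continuous cost $c$, probability measures $\mu,\nu$ and $0<\eps\le1/2$, the
Sinkhorn potentials $(f_\eps,g_\eps)$ are determined, up to an additive constant,
by
\[
 \int e^{(f_\eps(x)+g_\eps(y)-c(x,y))/\eps}\nu(\dd y)=1,\qquad
 \int e^{(f_\eps(x)+g_\eps(y)-c(x,y))/\eps}\mu(\dd x)=1
\]
for all $x,y\in\Omega$. We observe independent samples $X_1,\dots,X_n\sim\mu$ and
$Y_1,\dots,Y_n\sim\nu$. The empirical Sinkhorn estimator $\widehat f_{\eps,n}$
solves the same system for the empirical measures $\widehat\mu,\widehat\nu$. The
loss is $d_\infty(u,v)=\inf_a\|u-v-a\|_\infty=\frac12\osc(u-v)$.

Belomestny \cite{Bel} bounds this loss by $C_\eps n^{-1/2}$. The constant is
exponential in $1/\eps$ in general and polynomial under stability and complexity
hypotheses. He proves that the estimator is minimax optimal when the nonseparable
part of the cost has size $O(\eps)$, and leaves open the case of a fixed
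nonseparable cost on a continuum. We show that optimality fails there, and we
determine by how much.

For $b\in(0,1]$, let $\mathfrak L_b$ be the class of triples $(c,\mu,\nu)$ such
that $c$ is $1$-Lipschitz in each variable and $\mu,\nu$ have densities with
values in $[b,1/b]$. Let $\mathfrak D_b\subset\mathfrak L_b$ be the subclass with
the Euclidean cost $c(x,y)=|x-y|$. For either class $\mathfrak M$, put
\[
 \Remp(\mathfrak M)=\sup_{\mathfrak M}\E\,d_\infty(\widehat f_{\eps,n},f_\eps),
 \qquad
 \Rmin(\mathfrak M)=\inf_{\widetilde f}\sup_{\mathfrak M}
 \E\,d_\infty(\widetilde f,f_\eps).
\]
The estimator $\widetilde f$ may use $c$ and $\eps$. Throughout,
\[
 m:=n\eps^d,\qquad \ell:=\log(1/\eps).
\]
Constants $C$ may change from line to line. They depend only on $(d,b)$ in the
upper bounds and only on $d$ in the lower bounds.

\paragraph{Contributions.}
Let $d\ge5$, let $b$ be a small enough constant, and let $\eps$ be small. The
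following statements hold on both classes.
\begin{enumerate}
\item For $m\ge C\ell$, the empirical Sinkhorn estimator has worst-case risk
\[
 \Remp\asymp\frac1{n\eps^d}+\eps^{1-d/2}\sqrt{\frac{\log(1/\eps)}n}.
\]
No stability hypothesis is needed. The first term is a bias. It does not appear in
limit theorems at fixed $\eps$, but it dominates up to $n\asymp\eps^{-d-2}/\ell$.

\item In the same range, the minimax risk is the second term alone:
\[
 \Rmin\asymp\eps^{1-d/2}\sqrt{\frac{\log(1/\eps)}n}.
\]
It is attained by solving the Schr\"odinger system with random complex weights on
the observations. At $m=C\ell$, the empirical estimator loses a factor of order
$1/(\eps\ell)$.

\item The minimax risk has an all-or-nothing threshold at $m\asymp\ell$. It is
$O(\eps)$ for $m\ge C\ell$ and $\eps^{o(1)}$ for $m=o(\ell)$. It is bounded away
from zero for $m\le\eps^\eta$, for any fixed $\eta>0$.
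\end{enumerate}

The following heuristic explains the bias. The mass of a cube of side $\eps$ is
observed with relative error $m^{-1/2}$. To first order, this moves the potential
by $\eps m^{-1/2}$. To second order, it changes the \emph{slope} of the potential
by $1/m$, and these changes can add up across the whole domain.

\section{Literature overview}

\paragraph{Rates for empirical potentials.}
Parametric bounds with constants exponential in $1/\eps$ are proved in
\cite{RS,Bel}. Stromme \cite{Str} obtained polynomial constants in population
norms when one marginal lies on a manifold. For Lipschitz costs and bounded
densities on convex sets, Gonz\'alez-Sanz, Nutz and Stromme
\cite[Theorem~1.3]{GNS} bound the squared empirical $L^2$ error by
$C\eps^{-7d-4}/n$. We take from \cite{Str,GNS} the idea of comparing the Hessian of
the dual problem with the Laplacian of an $\eps$-neighborhood graph.

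\paragraph{Limit theory and second-order terms.}
Central limit theorems at fixed $\eps$ are given in \cite{GLN,GKRS}. Mordant
\cite{Mor} treats the quadratic cost and smooth densities with decreasing $\eps$.
For unregularized empirical Brenier potentials, a second-order term is known to
determine the $L^1$ rate when $d\ge5$ \cite{GMS}.

\paragraph{Minimax lower bounds.}
The lower bound in \cite{Bel} is $\eps n^{-1/2}$ and comes from a two-point space.
Leung, Okada and Wong \cite{LOW} found the joint minimax rates in $(n,\eps)$, up to
logarithms, for the entropic cost and the coupling density under arbitrary
marginals. For the cost, they show that the empirical estimator is optimal up to
logarithms. Like them, we use priors with matching moments, a method due to
\cite{LNS}; see \cite{WY} for its application to entropy.

\paragraph{Positioning of the present work.}
We know of no earlier matching bounds for the potentials on these classes, and of
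no earlier proof that the empirical potentials are suboptimal. Several of our tools
are borrowed. Cancelling the bias of an analytic function by complex noise goes
back to Stefanski \cite{Ste}; our weights adapt that device, and the work lies in
controlling the resulting complex system. The elliptic estimates use the test
functions of Moser \cite{Mos} and of Boccardo and Gallou\"et \cite{BG}. One step
uses the block approximation of \cite{CDPS}.

\section{Uniform Upper Bounds for Lipschitz Costs}
\label{sec:upper}

In this section $d\ge5$ and $(c,\mu,\nu)\in\mathfrak L_b$.

\subsection{The Schr\"odinger System for Complex Measures}

Let $Z=\cX\sqcup\cY$ and $\theta=\mu+\nu$. Let $\chi=1$ on $\cX$ and $\chi=-1$ on
$\cY$, and fix $z_0\in\cX$. For continuous $U:Z\to\mathbb C$, define
\[
 k_U(x,y)=k_U(y,x)=e^{U(x)+U(y)-c(x,y)/\eps},\qquad x\in\cX,\ y\in\cY,
\]
and $k_U=0$ on $\cX^2\cup\cY^2$. We write $(kM)(z)=\int k(z,z')M(\dd z')$ and
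$(h\oplus h')(z,z')=h(z)+h'(z')$. The Schr\"odinger system for a measure $M$ on $Z$
reads $k_UM=1$.

Fix $\delta=\delta(d)>0$ small enough for Lemma~\ref{lem:energy} below. Partition
both copies of $\Omega$ into congruent cubes $q$, called \emph{cells}, with diameter
in $[\delta\eps/2,\delta\eps]$. Their number is $N\asymp\eps^{-d}$, and
$\theta(q)\asymp1/N$. For a complex measure $\eta$, put
$|\eta|_t=(\sum_q|\eta|(q)^t)^{1/t}$. We call $\eta$ \emph{balanced} if
$\eta(\chi)=0$.

\begin{definition}
A complex measure $M$ is \emph{regular} if it is balanced and, for every cell,
\[
 |M(q)-\theta(q)|\le\delta\theta(q),\qquad |M|(q)\le8\theta(q).
\]
A continuous $U$ is \emph{nearly real} if $\|U-U^\circ\|_\infty<\delta$ for some
real $U^\circ$ that is $\eps^{-1}$-Lipschitz on each copy. A \emph{state} is a pair
$(M,U)$ with these properties and $k_UM=1$. It is \emph{interior} if the three
inequalities hold with $\delta/2,7,\delta/2$ in place of $\delta,8,\delta$.
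\end{definition}

Call a symmetric continuous kernel $k$ \emph{flat} if
$|k-k_{qq'}|\le7\delta k_{qq'}$ on each $q\times q'$. Here $k_{qq'}=k_{q'q}$ is
positive for cells in different copies and zero otherwise. If $U$ is nearly real,
then $k_U$ is flat. A flat kernel defines a reversible Markov chain on the cells:
\[
 \varpi_{qq'}=k_{qq'}\theta(q)\theta(q'),\quad
 \varpi_q=\sum_{q'}\varpi_{qq'},\quad p_{qq'}=\frac{\varpi_{qq'}}{\varpi_q},\quad
 \cE(\mathbf a)=\sum_{q,q'}\varpi_{qq'}|a_q-a_{q'}|^2 .
\]
For vectors indexed by cells, $\|\cdot\|_t$ is the norm of $\ell^t(\varpi)$.

\begin{lemma}
\label{lem:energy}
Let $M$ be regular, $k$ flat, and $h$ continuous, and put
\begin{equation}
 s(z)=\int k(z,z')\bigl(h(z)-h(z')\bigr)M(\dd z').\label{eq:poisson}
\end{equation}
For arbitrary points $z_q\in q$, define
\[
 h_q=h(z_q),\quad o_q=\sup_q|h-h_q|,\quad
 s_q=\frac{\theta(q)}{\varpi_q}\sup_q|s|,\quad
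 \Gamma_q=\sum_{q'}p_{qq'}|h_q-h_{q'}|.
\]
Then, for $r\in\{2,\frac{2(d-2)}{d-4}\}$ and conjugate exponents
$t,t'\in[1,\infty]$,
\[
 \|\mathbf o\|_t\le C\|\mathbf s\|_t+C\|\boldsymbol\Gamma\|_t,\qquad
 \cE\bigl(|\mathbf h|^{r/2-1}\mathbf h\bigr)
 \le C\|\mathbf s\|_t\bigl\||\mathbf h|^{r-1}\bigr\|_{t'} .
\]
In particular, $h$ is constant if $s=0$.
\end{lemma}

\subsection{Linear Response and the Effect of One Observation}

At a state $(M,U)$ we use the chain of $k_U$ and set
$[h]_t=(\sum_{q,q'}\varpi_{qq'}\sup_{q\times q'}|h\oplus h|^t)^{1/t}$.

\begin{lemma}
\label{lem:response}
Let $(M,U)$ be a state and let $\eta$ be balanced. There is a unique continuous
$h=:\mathsf R\eta$ with $h(z_0)=0$ and $h+k_U(hM+\eta)=0$. It satisfies
\[
 \|h\|_\infty\le CN|\eta|_2,\qquad [h]_2^2\le CN|\eta|_1^2 .
\]
If $M\ge0$ and $U,\eta$ are real, then also $[h]_1\le C|\eta|_1/\eps$.
\end{lemma}

\begin{lemma}
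\label{lem:continuation}
For regular $M$, any two nearly real solutions of $k_UM=1$ differ by a multiple of
$\chi$. If $(M,U)$ is interior, $\eta$ is balanced and $N|\eta|_2$ is below a small
constant, then there are states $(M+\zeta\eta,U^\zeta)$, holomorphic in
$|\zeta|<3$, such that $U^0=U$, $U^\zeta(z_0)=U(z_0)$,
$\partial_\zeta U^\zeta|_{\zeta=0}=\mathsf R\eta$ and
\[
 \|U^\zeta-U\|_\infty\le CN|\eta|_2,\qquad [U^\zeta-U]_2^2\le CN|\eta|_1^2 .
\]
\end{lemma}

Let $\vartheta$ have density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Our
weights are
\begin{equation}
 w=2e^{i\vartheta},\qquad\text{so that}\qquad
 \E w=1,\quad \E w^j=0\ \ (j\ge2).\label{eq:weights}
\end{equation}

\begin{lemma}
\label{lem:step}
Let $(M,U)$ be interior and $n\ge CN$. Let $X\sim\mu$, $Y\sim\nu$ and $w$ be
independent, with $|w|\le2$. Put $\Delta=U^w-U$, where $U^\zeta$ is the family for
the direction $\xi=(\delta_X+\delta_Y-\theta)/n$.
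\begin{enumerate}
\item[(a)] For $z\ne\tilde z$ in the same cell, the variables $\Delta(z)$ and
$\eps(\Delta(z)-\Delta(\tilde z))/|z-\tilde z|$ are bounded by $CN/n$ and have
second absolute moments at most $CN/n^2$.
\item[(b)] If $w$ has the law \eqref{eq:weights}, then $\E\Delta=0$.
\item[(c)] If $w=1$, $M\ge0$ and $U$ is real, then
$\|\E\Delta\|_\infty\le CN/(\eps n^2)$.
\end{enumerate}
\end{lemma}

\subsection{The Upper Bounds}

Draw $w_1,\dots,w_n$ from \eqref{eq:weights}, independently of each other and of
the data, and let
\[
 \widetilde M=\frac1n\sum_{i=1}^nw_i(\delta_{X_i}+\delta_{Y_i}).
\]
If $k_U\widetilde M=1$ has a nearly real solution, select one measurably and set
$\widetilde f_{\eps,n}=\eps\operatorname{Re}U|_{\cX}$. Otherwise set
$\widetilde f_{\eps,n}=0$. The loss is convex, so the randomization can be removed
by anchoring at $z_0$ and averaging over the weights.

\begin{theorem}
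\label{thm:upper}
Let $d\ge5$ and $m\ge C\ell$. For every model in $\mathfrak L_b$,
\[
 \E\,d_\infty(\widehat f_{\eps,n},f_\eps)\le\frac Cm+C\eps\sqrt{\frac\ell m},
 \qquad
 \E\,d_\infty(\widetilde f_{\eps,n},f_\eps)\le C\eps\sqrt{\frac\ell m}.
\]
\end{theorem}

\section{A Lower Bound for the Empirical Sinkhorn Estimator}
\label{sec:empirical}

From now on $d\ge3$, $c(x,y)=|x-y|$ and $\eps\le\eps_0(d)$. We write
$z=(x-y)/\eps$ and $\hat z=z/|z|$. The entropic cost divided by $\eps$ is
\begin{equation}
\begin{split}
 V(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}
 \Bigl\{\int|z|\dd\pi+\mathrm{KL}(\pi\mid\mu\otimes\nu)\Bigr\}\\
 &=\max_{u,v}\Bigl\{\mu u+\nu v+1-\iint e^{u\oplus v-|z|}\dd\mu\dd\nu\Bigr\}.
\end{split}
\label{eq:dual}
\end{equation}
The maximum is over bounded measurable functions and is attained at
$(f_\eps,g_\eps)/\eps$. Consequently,
\begin{equation}
 V(\mu',\nu)\ge V(\mu,\nu)+(\mu'-\mu)(f_\eps)/\eps.\label{eq:subgradient}
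\end{equation}

We construct two models at total variation distance $O(\eps)$ for which the biases
of the empirical value differ by order $1/m$. By \eqref{eq:subgradient} the
potential is the derivative of the value, so it must be badly estimated somewhere
between the two models.

\subsection{A Tilted Submodel}

\begin{lemma}
\label{lem:tilt}
Let $0<\gamma\le\gamma_0(d)$ and $\eps\le\gamma^{d+4}$. There is a probability
measure $\mu^\gamma$ with density in $[1/C,C]$ and
$\|\mu^\gamma-\lambda\|_{L^1}\le C\eps\gamma^{-d-3}$ such that the entropic plan
$\pi^\gamma=\rho\,\mu^\gamma\otimes\lambda$ satisfies
\begin{equation}
 \iint\rho^2\dd\mu^\gamma\dd\lambda\le C\gamma\eps^{-d},\qquad
 \int\min\Bigl\{1,|\hat z-e_1|+\frac1{|z|}\Bigr\}\dd\pi^\gamma\le C\sqrt\gamma .
 \label{eq:tilt}
\end{equation}
\end{lemma}

We write $\dot\mu=\mu^\gamma-\lambda$ and $\mu_t=\lambda+t\dot\mu$ for
$t\in[0,1]$. For samples from $\mu$ and $\nu=\lambda$, let
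$\Psi(\mu)=\E V(\widehat\mu,\widehat\nu)-V(\mu,\lambda)$.

\begin{lemma}
\label{lem:bias}
If $m\ge1$, then $\Psi(\lambda)\ge1/(Cm)$ and $\Psi(\mu^\gamma)\le C\gamma^{1/6}/m$.
\end{lemma}

\subsection{The Lower Bound}

\begin{theorem}
\label{thm:empirical}
Let $d\ge3$, $b\le b_0(d)$, $\eps\le\eps_0(d)$ and $m\ge1$. Then
\[
 \Remp(\mathfrak D_b)\ge\frac1{Cn\eps^d}.
\]
\end{theorem}

\begin{remark}
For $d\ge5$, let $C_\eps$ be the smallest constant such that
$\Remp(\mathfrak L_b)\le C_\eps n^{-1/2}$ for all $n$; this is the form of the
bounds in \cite{Bel}. Since the loss of $\widehat f_{\eps,n}$ never exceeds
$\sqrt d$, Theorems~\ref{thm:upper} and~\ref{thm:empirical} give
$\eps^{-d/2}/C\le C_\eps\le C\eps^{-d/2}\sqrt\ell$. The constant that applies as
$n\to\infty$ is only $O(\eps^{1-d/2}\sqrt\ell)$.
\end{remark}

\section{Minimax Lower Bounds and the Threshold}
\label{sec:minimax}

\subsection{A Block Submodel}

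Let $D=D(d)$ be a large constant and $\beta=e^{-5\sqrt dD}$. Partition $\Omega$ into
congruent cubes $Q$, called \emph{blocks}, of side $l\in[D\eps,2D\eps]$. Let $B_Q$
and $B_Q'$ be the balls of radius $\eps/D$ whose centers are displaced from the
center of $Q$ by $\pm le_1/4$. Write $\lambda_E$ for the uniform law on a set $E$.
For $a=(a_Q)$ with all $a_Q\in I:=[1/8,1/4]$, define
\[
 S_a\sigma=\sum_Q\sigma(Q)\Bigl[\beta\lambda_Q+(1-\beta)
 \bigl(a_Q\lambda_{B_Q}+(1-a_Q)\lambda_{B'_Q}\bigr)\Bigr].
\]
The models $(S_a\mu_t,S_a\lambda)$ belong to $\mathfrak D_b$ for $b\le b_0(d)$. The
next three lemmas show that their value depends on $a$ like an entropy at $t=0$, and
almost affinely at $t=1$. Let
\[
 \mathcal S=\{\zeta\in\mathbb C:\ \log\tfrac1{16}<\operatorname{Re}\zeta<\log\tfrac12,\
 |\operatorname{Im}\zeta|<4\}.
\]

\begin{lemma}
\label{lem:holomorphic}
Let $f_a$ be the potential for $(S_a\lambda,S_a\lambda)$. Fix a block $Q$ and all
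coordinates of $a$ other than $a_Q$. There is a holomorphic $J$ on $\mathcal S$
such that
\[
 \frac2\eps(\lambda_{B_Q}-\lambda_{B_Q'})(f_a)=J(\log a_Q),\qquad
 \sup_{\zeta\in\mathcal S}\bigl|J(\zeta)+\zeta-\log(1-e^\zeta)\bigr|\le10^{-2}.
\]
\end{lemma}

\begin{lemma}
\label{lem:priors}
For every integer $K\ge1$ there are two product priors on $a$, with expectations
$\E_0$ and $\E_1$, such that $\E_0a_Q^j=\E_1a_Q^j$ for all $Q$ and $j\le K$, and
\[
 (\E_1-\E_0)\,V(S_a\lambda,S_a\lambda)\ge e^{-CK}.
\]
\end{lemma}

\begin{lemma}
\label{lem:affine}
For $\gamma,\eps$ as in Lemma~\ref{lem:tilt}, the function
$a\mapsto V(S_a\mu^\gamma,S_a\lambda)$ is uniformly within $C\sqrt\gamma$ of an
affine function.
\end{lemma}

\subsection{The Minimax Rates}

\begin{theorem}
\label{thm:minimax}
Let $d\ge3$, $b\le b_0(d)$ and $\eps\le\eps_0(d)$.
\begin{enumerate}
\item[(a)] If $m\ge\ell$, then $\Rmin(\mathfrak D_b)\ge C^{-1}\eps\sqrt{\ell/m}$.
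\item[(b)] For every $n$ and every integer $1\le K\le\ell/C$,
\[
 \Rmin(\mathfrak D_b)\ge e^{-CK}-C\eps^{-d}(Cm/K)^K .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
Let $d\ge5$, $b\le b_0(d)$ and $\eta\in(0,1)$. The following hold on both
$\mathfrak D_b$ and $\mathfrak L_b$ for all sufficiently small $\eps$.
\begin{enumerate}
\item[(a)] If $m\ge C\ell$, then $\Rmin\asymp\eps\sqrt{\ell/m}$ and
$\Remp\asymp1/m+\eps\sqrt{\ell/m}$.
\item[(b)] If $m\le\ell/C_\eta$, then $\Rmin\ge\eps^\eta$.
\item[(c)] If $m\le\eps^\eta$, then $\Rmin\ge1/C_\eta$.
\end{enumerate}
\end{corollary}

\begin{remark}
Take $n=\eps^{-d-\alpha}$. Then $\Rmin=\eps^{o(1)}$ for $\alpha\le0$ and
$\Rmin=\eps^{1+\alpha/2+o(1)}$ for $\alpha>0$, so the minimax exponent jumps from $0$
to $1$ at $\alpha=0$. For $\alpha>0$ the exponent of the empirical estimator is
$\min\{\alpha,1+\alpha/2\}$. It has no jump, and it is optimal only for $\alpha\ge2$.
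\end{remark}

\section{Conclusion}

For Lipschitz costs and bounded densities in dimension $d\ge5$, the uniform error
of the empirical Sinkhorn potentials is polynomial in $1/\eps$. Its exact order
contains a bias term that another estimator avoids, so the optimality found in
\cite{Bel} for weak interactions does not extend to the distance cost. The least
favorable marginals depend on $\eps$ and $n$, while the cost is fixed. We have not
determined the rates for $d\le4$ or the precise risk inside the window
$\eps^{o(1)}\le m\le C\ell$. We also give no algorithm for computing
$\widetilde f_{\eps,n}$.

\appendix
\section{Proofs}

We use three standard facts.

\emph{Potentials.} For probability measures and a cost that is $1$-Lipschitz in each
variable, the potentials exist, are unique up to a constant, are $1$-Lipschitz, and
attain the dual maximum \cite{Nutz}. By uniqueness and the Arzel\`a--Ascoli theorem,
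they depend continuously on the marginals.

\emph{Sobolev inequality.} Let $d\ge3$ and $2^*=2d/(d-2)$. A vector $(a_q)$ with mean
$\bar a$ on a cubic grid of $L^d$ sites satisfies
\begin{equation}
 \Bigl(L^{-d}\sum_q|a_q-\bar a|^{2^*}\Bigr)^{2/2^*}
 \le CL^{2-d}\sum_{q\sim\tilde q}|a_q-a_{\tilde q}|^2.\label{eq:grid}
\end{equation}
This is the Sobolev--Poincar\'e inequality for the multilinear interpolant.

\emph{Freedman's inequality} \cite{Fre}. Suppose a martingale starts at $0$, has
increments bounded by $B$, and has total conditional variance at most $v$. Then its
maximum modulus exceeds $x$ with probability at most $4e^{-x^2/(C(v+Bx))}$. Hence its
$L^t$ norm is at most $C(\sqrt{tv}+tB)$ for $t\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
In this proof constants depend only on $d$, and not on $\delta$. On a cell $q$,
flatness and regularity give
\begin{equation}
 kM=(1+O(\delta))\,\varpi_q/\theta(q).\label{eq:degree}
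\end{equation}
Subtracting \eqref{eq:poisson} at $z_q$ from \eqref{eq:poisson} at $z\in q$ gives
\[
 (kM)(z)\,(h(z)-h_q)=s(z)-s(z_q)
 +\int\bigl(k(z,z')-k(z_q,z')\bigr)(h(z')-h_q)M(\dd z').
\]
Thus $\mathbf o\le C\mathbf s+C\delta(\boldsymbol\Gamma+p\mathbf o)$. For small
$\delta$, iteration yields
\begin{equation}
 \mathbf o\le\sum_{j\ge0}(C\delta)^jp^j(C\mathbf s+C\delta\boldsymbol\Gamma).
 \label{eq:series}
\end{equation}
Since $p$ is a contraction on $\ell^t(\varpi)$, the first claim follows.

Put $\psi_q=|h_q|^{r-2}h_q$ and $H_q=|h_q|^{r/2-1}h_q$. For any two cells, write
$\nabla$ for the difference of values and $R=|h_q|\vee|h_{q'}|$. The elementary
inequalities for the $r$-Laplacian, $r\ge2$, state that
\begin{equation}
 \operatorname{Re}(\nabla h\,\overline{\nabla\psi})\asymp R^{r-2}|\nabla h|^2
 \asymp|\nabla H|^2,\qquad|\nabla\psi|\le CR^{r-2}|\nabla h|.\label{eq:elementary}
\end{equation}
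The flux $\iint_{q\times q'}k(z,z')(h(z)-h(z'))\dd M\dd M$ is antisymmetric in
$(q,q')$. It equals
$\varpi_{qq'}\{\nabla h+O(\delta|\nabla h|+o_q+o_{q'})\}$. Multiply
\eqref{eq:poisson} by $\overline{\psi_q}$ on $q$, integrate against $M$, symmetrize,
and take real parts. We obtain
\begin{equation}
 \cE(\mathbf H)\le C\delta\cE(\mathbf H)+C\|\mathbf s\|_t\|\boldsymbol\psi\|_{t'}
 +C\sum_{q,q'}\varpi_{qq'}o_q|\psi_q-\psi_{q'}|.\label{eq:tested}
\end{equation}
Insert \eqref{eq:series} in the last sum. The terms with $\mathbf s$ contribute at
most $C\|\mathbf s\|_t\|\boldsymbol\psi\|_{t'}$. The $j$th term with
$\boldsymbol\Gamma$ is $(C\delta)^{j+1}$ times the sum of
$|\psi_{q_{-1}}-\psi_{q_0}|\,|h_{q_j}-h_{q_{j+1}}|$ over paths
$q_{-1},\dots,q_{j+1}$, weighted by the stationary chain.

On such a path, let $R$ be the largest modulus of the values $h_{q_i}$ and $\varrho$
their diameter. The product is at most $CR^{r-2}\varrho^2$. Some value lies at
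distance at least $\varrho/2$ from a value of modulus $R$. By \eqref{eq:elementary},
\[
 R^{r-2}\varrho^2\le C\max_{i,i'}|H_{q_i}-H_{q_{i'}}|^2
 \le C(j+2)\sum_{i=-1}^{j}|H_{q_i}-H_{q_{i+1}}|^2 .
\]
Every edge of the path has marginal weights $\varpi_{qq'}$. So these terms total at
most $C\sum_j(C\delta)^{j+1}(j+2)^2\cE(\mathbf H)\le C\delta\cE(\mathbf H)$. For small
$\delta$, both multiples of $\cE(\mathbf H)$ are absorbed by the left side of
\eqref{eq:tested}. If $s=0$, then $\mathbf h$ is constant and $\mathbf o=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:response}]
\emph{Existence.} Let $k=k_U$ and
\[
 \mathsf Lh=h+k(hM)=\int k(\cdot,z')\bigl(h(\cdot)+h(z')\bigr)M(\dd z').
\]
The function $\chi h$ satisfies \eqref{eq:poisson} with $s=\chi\mathsf Lh$. Hence
$\ker\mathsf L=\mathbb C\chi$. As $\mathsf L$ is a compact perturbation of the
identity on $C(Z)$, its range has codimension one. By symmetry
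$M(\chi\mathsf Lh)=M(h\mathsf L\chi)=0$, so the range is $\{s:M(\chi s)=0\}$. It
contains $k\eta$, because $M(\chi\,k\eta)=-\eta(\chi)=0$.

\emph{A Sobolev inequality for the chain.} By \eqref{eq:degree},
$\varpi_q\asymp1/N$. For adjacent cells $q\sim\tilde q$ we have
$\varpi_{qq'}\asymp\varpi_{\tilde qq'}$, since $U$ is nearly real. Therefore
\[
 N^{-1}|a_q-a_{\tilde q}|^2\le C\sum_{q'}
 \bigl(\varpi_{qq'}|a_q-a_{q'}|^2+\varpi_{\tilde qq'}|a_{\tilde q}-a_{q'}|^2\bigr).
\]
By \eqref{eq:grid}, on each copy $\mathbf a$ is within
$C\eps^{-1}\cE(\mathbf a)^{1/2}$ of its mean in $\ell^{2^*}(\varpi)$. Averaging
$|a_q-a_{q'}|$ with the weights $\varpi_{qq'}$ shows that the two means differ by at
most the same order. Thus
\begin{equation}
 \|\mathbf a\|_{2^*}^2\le C\eps^{-2}\cE(\mathbf a)
 \qquad\text{whenever }\textstyle\sum_q\varpi_qa_q=0.\label{eq:sobolev}
\end{equation}

\emph{The first two bounds.} Let $G=\chi h+\text{const}$. It satisfies
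\eqref{eq:poisson} with $s=-\chi k\eta$. Since $k_{qq'}\asymp Np_{qq'}$, we have
$s_q\le CN\sum_{q'}p_{qq'}|\eta|(q')$, and so
\begin{equation}
 \|\mathbf s\|_t\le CN^{1-1/t}|\eta|_t.\label{eq:source}
\end{equation}
Take $r=2(d-2)/(d-4)$ and $t=2d/(d-4)$, so that $t=2(r-1)=2^*r/2$. Choose the
constant in $G$ to minimize $\|\mathbf G\|_{r/2+1}$. Then
$|\mathbf G|^{r/2-1}\mathbf G$ has $\varpi$-mean zero. Lemma~\ref{lem:energy} and
\eqref{eq:sobolev} give
$\|\mathbf G\|_t^r\le C\eps^{-2}\|\mathbf s\|_2\|\mathbf G\|_t^{r-1}$. Hence
\[
 \|\mathbf G\|_\infty\le CN^{1/t}\eps^{-2}\|\mathbf s\|_2
 \le C\sqrt N\|\mathbf s\|_2\le CN|\eta|_2 .
\]
Also
$\|\mathbf o\|_\infty\le C\|\mathbf s\|_\infty+C\|\mathbf G\|_\infty\le CN|\eta|_2$.
As $h(z_0)=0$, this bounds $\|h\|_\infty$. Lemma~\ref{lem:energy} with $r=2$ and the
inequality $\|\boldsymbol\Gamma\|_2^2\le\cE(\mathbf G)$ then give
\[
 [h]_2^2\le C\cE(\mathbf G)+C\|\mathbf o\|_2^2
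 \le C\|\mathbf s\|_1\|\mathbf G\|_\infty+C\|\mathbf s\|_2^2\le CN|\eta|_1^2 .
\]

\emph{The real case.} Assume $|\eta|_1=1$. Let $\Pi=k\,M\otimes M$, a symmetric
positive measure with marginals $M$, and write $\nabla G=G(z)-G(z')$. Put
$\alpha=1/(d-1)$ and $\tau=\eps^{-2}$. Let $\psi$ and $H$ be the odd increasing
functions with $\psi'(x)=H'(x)^2=(\tau+|x|)^{-1-\alpha}$. By the Cauchy--Schwarz
inequality and \eqref{eq:poisson},
\begin{equation}
 \int|\nabla H(G)|^2\dd\Pi\le\int\nabla G\,\nabla\psi(G)\dd\Pi
 =2\int s\,\psi(G)\dd M\le C\tau^{-\alpha}.\label{eq:truncation}
\end{equation}
Let $H_q$ be the $M$-average of $H(G)$ on $q$, and now choose the constant in $G$ so
that $\sum\varpi_qH_q=0$. By Jensen's inequality, flatness and \eqref{eq:sobolev},
$\|\mathbf H\|_{2^*}^2\le C\tau^{1-\alpha}$.

Cells are connected, so we may choose $z_q\in q$ with $H(G(z_q))=H_q$. Since
$2^*=2(1+\alpha)/(1-\alpha)$, we have
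$|x|^{1+\alpha}\le C(\tau^{1+\alpha}+|H(x)|^{2^*})$. Thus
$\|\mathbf G\|_{1+\alpha}\le C\tau$. By Lemma~\ref{lem:energy} and \eqref{eq:source},
$\|\mathbf o\|_{1+\alpha}\le CN^{1/d}+C\tau\le C\tau$. Hence
$\int|G|^{1+\alpha}\dd M\le C\tau^{1+\alpha}$. Now
\[
 |\nabla G|^2\le(\tau+|G(z)|+|G(z')|)^{1+\alpha}\,\nabla G\,\nabla\psi(G),
\]
so Cauchy--Schwarz and \eqref{eq:truncation} give
$\int|\nabla G|\dd\Pi\le C\sqrt\tau=C/\eps$.

Finally, for $z,\tilde z\in q$, equation \eqref{eq:poisson} at $\tilde z$ and flatness
give
\[
 |G(\tilde z)-G(z)|\le|s(\tilde z)|+2\int k(z,z')|G(z')-G(z)|M(\dd z').
\]
Averaging over $z$ yields $\sum_q\varpi_q\osc_qG\le C/\eps$. Together with the
previous bound, this gives $[h]_1\le C/\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:continuation}]
Suppose that $U$ and $U+h$ are nearly real solutions. Each $U+th$ with $t\in[0,1]$ is
nearly real, so $\bar k=\int_0^1k_{U+th}\dd t$ is flat. We have
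$k_{U+h}-k_U=(h\oplus h)\bar k$. Thus $\chi h$ satisfies \eqref{eq:poisson} with
kernel $\bar k$ and $s=0$, and is constant.

For the second claim, $M_\zeta=M+\zeta\eta$ is regular for $|\zeta|\le3$. Consider the
holomorphic map $(\zeta,U',t)\mapsto k_{U'}M_\zeta-1-t\chi$, where $t\in\mathbb C$ and
$U'(z_0)=U(z_0)$. At any zero, integration against $\chi M_\zeta$ shows that $t=0$. At
a state, the derivative in $(U',t)$ is $(h,t)\mapsto\mathsf Lh-t\chi$, which is
invertible by the preceding proof. The implicit function theorem gives local
holomorphic branches with derivative $\mathsf R\eta$, computed at the current state.

Take the largest disc $|\zeta|<R\le3$ carrying a holomorphic family of states through
$U$. On it, Lemma~\ref{lem:response} gives
$\|U^\zeta-U\|_\infty\le CN|\eta|_2\le\delta/4$. The family is Lipschitz, so it extends
to states on the closed disc. If $R<3$, the local branches at the boundary agree on
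overlaps by uniqueness and extend it further. Hence $R=3$. The seminorms $[\cdot]_2$ at
these states are comparable, and integrating the derivative gives the last bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Put $\eta=w\xi$ and $k=k_U$. Lemma~\ref{lem:continuation} gives
$\|\Delta\|_\infty\le CN/n$ and $[\Delta]_2^2\le CN/n^2$. Fix $z$. The measure
$\sigma=\delta_z-\chi(z)\delta_{z_0}$ is balanced and $\sigma(\Delta)=\Delta(z)$. Let
$G=\mathsf R\sigma$. This function is not random, and $[G]_2^2\le CN$.

\emph{The linear term.} Let $\eta'$ be balanced and $h=\mathsf R\eta'$. Evaluating
$\iint k\dd(hM+\eta')\dd(GM+\sigma)$ in both orders shows that $\sigma(h)=\eta'(G)$.
Choose $G_0\in G+\mathbb C\chi$ with $\theta(\chi G_0)=0$, and take
$\eta'=\overline{G_0}\theta$. Then
\[
 \|G_0\|_{L^2(\theta)}^2=\sigma(h)\le CN|\eta'|_2\le C\sqrt N\|G_0\|_{L^2(\theta)} .
\]
Hence $\E|\eta(G)|^2=\E|\eta(G_0)|^2\le CN/n^2$. Clearly $\E\xi(G)=0$. Under
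\eqref{eq:weights}, the Taylor series of $U^\zeta$ gives
$\E[\Delta(z)\mid X,Y]=(\mathsf R\xi)(z)=\xi(G)$. This proves (b).

\emph{The remainder.} Let $F=\Delta\oplus\Delta$ and $\phi(x)=e^x-1-x$. The old and new
systems are $\int k\dd M=1$ and $\int ke^F\dd(M+\eta)=1$. Integrate the new one against
$G(M+\eta)$ and the old one against $GM$. Subtract, symmetrize, and use
$\mathsf LG=-k\sigma$:
\begin{align*}
 \eta(G)={}&-\iint k\dd(\Delta M+\eta)\dd\sigma\\
 &+\frac12\iint(G\oplus G)k
 \bigl\{\phi(F)\dd M\dd M+2(e^F-1)\dd\eta\dd M+e^F\dd\eta\dd\eta\bigr\}.
\end{align*}
Integrating the difference of the two systems against $\sigma$ gives
\[
 0=\Delta(z)+\iint k\dd(\Delta M+\eta)\dd\sigma
 +\iint k\bigl\{\phi(F)\dd M+(e^F-1)\dd\eta\bigr\}\dd\sigma .
\]
Add the two identities. Since $|F|\le CN/n$ and $|\eta|(q)\le C/n$, we get
$|\Delta(z)-\eta(G)|\le C(I_1+I_2+I_3)$, where
\begin{gather*}
 I_1=\iint|k||G\oplus G||F|^2\dd|M|\dd|M|,\qquad
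 I_2=\iint|k||F|^2\dd|M|\dd|\sigma|,\\
 I_3=\frac Nn\sum_q\Lambda_q|\eta|(q),\qquad
 \Lambda_q=\sum_{q'}p_{qq'}\Bigl(\sup_{q\times q'}|G\oplus G|+N|\sigma|(q')\Bigr).
\end{gather*}

Let $A^2=\sup_{z'}\E|\Delta(z')|^2$. By Cauchy--Schwarz,
\[
 I_1^2\le C[\Delta]_2^2\iint|k||G\oplus G|^2|F|^2\dd|M|\dd|M|,
\]
so $\E I_1^2\le C(N/n^2)[G]_2^2A^2\le C(N/n)^2A^2$. Bounding one factor $|F|$ by $CN/n$
gives the same estimate for $\E I_2^2$. From
$|\eta|\le2(\delta_X+\delta_Y+\theta)/n$ we get
$\|I_3\|_{L^t}\le CN\|\boldsymbol\Lambda\|_t/n^2$ for $t=1,2$. Moreover
$\|\boldsymbol\Lambda\|_t\le[G]_t+CN^{1-1/t}$. Taking the supremum over $z$ gives
$A\le C\sqrt N/n+C(N/n)A$. As $n\ge CN$, we conclude that $A^2\le CN/n^2$.

In case (c), Lemma~\ref{lem:response} gives $[G]_1\le C/\eps$. Therefore
\[
 |\E\Delta(z)|\le C\,\E(I_1+I_2+I_3)\le C(A^2+N/n^2)([G]_1+1)\le CN/(\eps n^2).
\]

\emph{Difference quotients.} Put $t=|z-\tilde z|/\eps$, and regard $c$ as a symmetric
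function on pairs from different copies. The system gives
\[
 e^{U(z)-U(\tilde z)}=\int k(z,z')e^{(c(z,z')-c(\tilde z,z'))/\eps}M(\dd z')=1+O(t).
\]
Hence $k(\tilde z,\cdot)=(1+O(t))k(z,\cdot)$. Since
$e^{-\Delta}-1=k\{(e^\Delta-1)M+e^\Delta\eta\}$,
\[
 |\Delta(z)-\Delta(\tilde z)|/t\le C\int|k(z,\cdot)|\bigl(|\Delta|\dd|M|+\dd|\eta|\bigr).
\]
We have $|k|\le CN$ and $\int|k(z,\cdot)|\dd(|M|+\theta)\le C$. So the right side is at
most $CN/n$, and its second moment is at most $CA^2+CN/n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We treat both estimators together, taking $w_i=1$ for the empirical one. Let
\[
 M_j=\theta+\frac1n\sum_{i\le j}w_i(\delta_{X_i}+\delta_{Y_i}-\theta),\qquad
 U_0=(f_\eps,g_\eps)/\eps .
\]
While $(M_{j-1},U_{j-1})$ is interior, Lemma~\ref{lem:step} produces a state
$(M_j,U_j)$ with $U_j=U_{j-1}+\Delta_j$. Let $T$ be the first $j\le n$ at which the
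state is not interior, with $T=\infty$ if there is none.

Let $\mathcal A$ be the event that $|M_j(q)-\theta(q)|\le\delta\theta(q)/2$ for all $j$
and $q$, and that each cell contains at most $2n\theta(q)$ observations. On
$\mathcal A$ we also have $|M_j|(q)\le7\theta(q)$. Freedman's inequality gives
$\Prob(\mathcal A^c)\le CNe^{-m/C}$.

Let $S=\sum_{j\le n\wedge T}(\Delta_j-\E[\Delta_j\mid\mathcal F_{j-1}])$, where
$(\mathcal F_j)$ is the natural filtration. By Lemma~\ref{lem:step}(a) and Freedman's
inequality, $S(z)$ has $L^t$ norm at most $C(\sqrt{t/m}+t/m)$. So do the rescaled
difference quotients of $S$ within cells. By Fatou's lemma, so does $\eps\nabla S(z)$
for almost every $z$. For $t\ge2d$, Morrey's inequality gives
$\sup_q|S|^t\le C^t\lambda_q(|S|^t+|\eps\nabla S|^t)$, where $\lambda_q$ is the uniform
law on $q$. Summing over cells,
\[
 (\E\|S\|_\infty^t)^{1/t}\le CN^{1/t}\bigl(\sqrt{t/m}+t/m\bigr).
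\]
Take first $t=2d+\log N$, and then $t$ equal to a small multiple of $m$. As
$m\ge C\ell$, we obtain
\[
 \E\|S\|_\infty\le C\sqrt{\ell/m},\qquad\Prob(\|S\|_\infty\ge\delta/2)\le e^{-m/C}.
\]

\emph{The empirical estimator.} Here $M_j$ is a probability measure on each copy, and
$M_n=\widehat\mu+\widehat\nu$. By the uniqueness in Lemma~\ref{lem:continuation}, each
$U_j$ is the usual solution, which is real and $\eps^{-1}$-Lipschitz. Hence $T=\infty$
on $\mathcal A$. On this event Lemma~\ref{lem:step}(c) gives
\[
 d_\infty(\widehat f_{\eps,n},f_\eps)\le\eps\|U_n-U_0\|_\infty\le\eps\|S\|_\infty+CN/n .
\]

\emph{The weighted estimator.} By Lemma~\ref{lem:step}(b), $S=U_{n\wedge T}-U_0$. So
$T=\infty$ on $\mathcal A\cap\{\|S\|_\infty<\delta/2\}$. We have
$\widetilde M=M_n+\eta$, where $\eta=(\bar w-1)\theta$ and $\bar w=n^{-1}\sum w_i$. Here
$N|\eta|_2\le C\sqrt N|\bar w-1|$. By Hoeffding's inequality, this is small enough for
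Lemma~\ref{lem:continuation} outside an event of probability $4e^{-m/C}$. On the
remaining event, $\widetilde M$ is regular and has a nearly real solution, unique up to
a multiple of $\chi$. Thus
\[
 d_\infty(\widetilde f_{\eps,n},f_\eps)\le\eps\|S\|_\infty+C\eps\sqrt N|\bar w-1|.
\]
The last term has mean at most $C\eps/\sqrt m$.

Both losses are always at most $\sqrt d+1$. The exceptional events therefore contribute
at most $CNe^{-m/C}\le\eps/\sqrt m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
For $0\le p<1$, let $\kappa_p(z)=\varsigma(p)e^{pz_1-|z|}$ be a probability density on
$\mathbb R^d$. The Laplace transform of $e^{-|z|}$ gives
$\varsigma(p)=\varsigma(0)(1-p^2)^{(d+1)/2}$. The integrals of $\partial_1\kappa_p$ and
$\operatorname{div}(\hat z\kappa_p)$ vanish, so
\begin{equation}
 \int|\hat z-e_1|^2\kappa_p=2(1-p),\qquad
 (d-1)\int\kappa_p/|z|=1-p^2.\label{eq:kappa}
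\end{equation}
Let $p(t)=(1-\gamma)\min\{1,t/\gamma,(1-t)/\gamma\}$ on $[0,1]$, let $\varphi'=p$, and
define
\[
 P(x,y)=\eps^{-d}\varsigma(p(y_1))\,e^{(\varphi(x_1)-\varphi(y_1)-|x-y|)/\eps}.
\]
The function $p$ is $\gamma^{-1}$-Lipschitz and at most $1-\gamma$, and $\varsigma$ is
bounded and Lipschitz. Hence, for both $t=x_1$ and $t=y_1$,
\begin{equation}
 |\eps^dP(x,y)-\kappa_{p(t)}(z)|\le C\eps\gamma^{-1}(1+|z|^2)e^{-\gamma|z|}.
 \label{eq:frozen}
\end{equation}
The right side has integral at most $C\eps\gamma^{-d-3}\le C\gamma$.

Let $\omega_1(x)=\int_\Omega P\dd y$ and $\omega_2(y)=\int_\Omega P\dd x$. Up to this
error, $\omega_2(y)$ is the $\kappa_{p(y_1)}$-probability that $y+\eps z\in\Omega$. This
probability is at least $1/C$. Indeed, if $p(y_1)\le1/2$, the density is bounded below on
the unit ball. Otherwise $y_1\in[\gamma/2,1-\gamma/2]$, and symmetry in the last $d-1$
coordinates gives the lower bound
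$2^{1-d}\int_{|z|\le\gamma/(2\eps)}\kappa_{p(y_1)}\ge2^{-d}$. The complementary
probability has integral over $y$ at most
$C\int\eps|z|e^{-\gamma|z|}\dd z\le C\eps\gamma^{-d-1}$. The same reasoning applies to
$\omega_1$. Thus $\omega_i\asymp1$ and $\|\omega_i-1\|_{L^1}\le C\eps\gamma^{-d-3}$.

Let $\pi^\gamma$ have Lebesgue density $P(x,y)/\omega_2(y)$, and let $\mu^\gamma$ be its
first marginal. Its second marginal is $\lambda$. The density is $e^{-|z|}$ times a
function of $x$ times a function of $y$, so $\pi^\gamma$ is the entropic plan. The claims
about $\mu^\gamma$ follow from those about $\omega_1$ and $\omega_2$.

Outside a set of $y$ of measure $2\gamma$ we have $p(y_1)=1-\gamma$. Since
$\rho\le C\eps^{-d}\varsigma(p(y_1))$ and $\int\rho\dd\mu^\gamma=1$, the first bound in
\eqref{eq:tilt} follows. The second follows from \eqref{eq:kappa} and \eqref{eq:frozen}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
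In either model, let $(u,v)=(f_\eps,g_\eps)/\eps$ and $\rho=e^{u\oplus v-|z|}$. Note that
$\log\rho$ is $2/\eps$-Lipschitz in each variable. Hats denote the empirical
counterparts.

\emph{The uniform model.} From $\int\rho(x,y)\dd x=1$ we get $\rho\le C\eps^{-d}$. By
symmetry we may take $u=v$. Then
$\rho(x,y)=\sqrt{\rho(x,x)\rho(y,y)}\,e^{-|z|}\le C\eps^{-d}e^{-|z|}$. So half the mass of
$\rho(\cdot,y)$ lies within $C\eps$ of $y$, and
$\int\rho(x,y)^2\dd x\asymp\eps^{-d}$. The variable $W(y)=\widehat\mu\rho(\cdot,y)$ thus
has mean $1$, variance of order $1/m$, and fourth central moment at most $C/m^2$.

Test \eqref{eq:dual} for $(\widehat\mu,\widehat\nu)$ with $(u,v-\log W)$. This gives
$\Psi(\lambda)\ge\int\E[W-1-\log W]\dd y$. By Cauchy--Schwarz, for every $y$,
\[
 \E[W-1-\log W]\ge\E\frac{(W-1)^2}{2(1+|W-1|)}
 \ge\frac{(\operatorname{Var}W)^2}{2\E[(W-1)^2(1+|W-1|)]}\ge\frac1{Cm}.
\]

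\emph{The tilted model.} Let $\Xi$ be $V(\widehat\mu,\widehat\nu)$ minus the empirical
dual objective at $(u,v)$. Then $\E\Xi=\Psi(\mu^\gamma)$. Put $h=\widehat u-u$ and
$h'=\widehat v-v$; both are $2/\eps$-Lipschitz. Put $r(x)=1-\widehat\nu\rho(x,\cdot)$ and
$r'(y)=1-\widehat\mu\rho(\cdot,y)$. With $\phi(x)=e^x-1-x$, direct computation and
concavity of the dual objective give
\begin{equation}
 \int\phi(-h\oplus h')\dd\widehat\pi=\Xi\le\widehat\mu(hr)+\widehat\nu(h'r').
 \label{eq:gap}
\end{equation}
Let $\Phi(x)=\int\phi(-h(x)-h'(y))\widehat\rho(x,y)\widehat\nu(\dd y)$, so that
$\widehat\mu\Phi=\Xi$. For bounded $|s-s'|$ we have $\phi(s)+\phi(s')\ge|s-s'|^2/C$. If
$|x-\tilde x|\le C\eps$, then $\widehat\rho(x,\cdot)\asymp\widehat\rho(\tilde x,\cdot)$,
and hence
\[
 |h(x)-h(\tilde x)|^2\le C(\Phi(x)+\Phi(\tilde x)).
\]

Partition $\Omega$ into congruent cubes $Q$ with side in $[\eps/2,\eps]$. Let $h_Q$ be the
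$\widehat\mu$-average of $h$ on $Q$, or any value of $h$ on $Q$ if $\widehat\mu(Q)=0$. Let
$B$ be the fraction of cubes with $\widehat\mu(Q)<\mu^\gamma(Q)/2$. Chebyshev's inequality
gives $\E B\le C/m$. We use the Lipschitz bound on edges meeting these cubes and the last
display elsewhere:
\[
 \sum_Q\int_Q|h-h_Q|^2\dd\widehat\mu\le C\Xi,\qquad
 \eps^d\sum_{Q\sim Q'}|h_Q-h_{Q'}|^2\le C(\Xi+B).
\]
With a bar denoting the average over cubes, define the Hilbertian seminorm
\[
 |a|_{-1}=\sup\Bigl\{\sum_Qa_Q(g_Q-\bar g):\
 \eps^d\sum_{Q\sim Q'}|g_Q-g_{Q'}|^2\le1\Bigr\}.
\]
Put $r_Q=\int_Qr\dd\widehat\mu$ and write $h=(h-h_Q)+(h_Q-\bar h)+\bar h$. Then
\begin{equation}
 \widehat\mu(hr)\le C\bigl(\widehat\mu(r^2)+|(r_Q)|_{-1}^2\bigr)^{1/2}(\Xi+B)^{1/2}
 +\bar h\,\widehat\mu(r).\label{eq:split}
\end{equation}

By \eqref{eq:tilt}, $\E\widehat\mu(r^2)\le C\gamma/m$. Let
$a_Q=\int_Q\rho(x,Y_1)\widehat\mu(\dd x)$. Given $\widehat\mu$, the vector $-(r_Q)$ is an
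average of $n$ independent centered copies of $a$. In unweighted $\ell^t$ norms,
\eqref{eq:grid} and interpolation give
\[
 |a|_{-1}^2\le C\eps^{-d}|a|_{2d/(d+2)}^2\le C\eps^{-d}|a|_1^{4/d}|a|_2^{2-4/d}.
\]
By \eqref{eq:tilt} and $m\ge1$, we have $\E|a|_1^2\le C$ and
$\E|a|_2^2\le C(\eps^d+1/n)\iint\rho^2\dd\mu^\gamma\dd\lambda\le C\gamma$. H\"older's
inequality yields $\E|(r_Q)|_{-1}^2\le C\gamma^{1-2/d}/m\le C\gamma^{1/3}/m$.

The term $\widehat\nu(h'r')$ is treated in the same way. The two constant parts add up to
$(\bar h+\bar h')(1-\widehat\mu\otimes\widehat\nu(\rho))$. The first factor is at most
$C/\eps$ in modulus, because $\log\rho$ and $\log\widehat\rho$ both vanish somewhere. The
second is an average of $n^2$ uncorrelated centered terms, so its $L^2$ norm is at most
$C\sqrt\gamma\,\eps^{-d/2}/n$. The product has mean at most $C\sqrt\gamma/m$. Now
\eqref{eq:gap} and \eqref{eq:split} give
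\[
 \E\Xi\le C(\gamma^{1/3}/m)^{1/2}(\E\Xi+1/m)^{1/2}+C\sqrt\gamma/m .
\]
This implies $\E\Xi\le C\gamma^{1/6}/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:empirical}]
By Lemma~\ref{lem:bias}, we can fix $\gamma=\gamma(d)$ so that
$\Psi(\mu_0)-\Psi(\mu_1)\ge1/(Cm)$. Let $\dot\mu=\dot\mu_+-\dot\mu_-$ be the Jordan
decomposition and $\alpha=\dot\mu_\pm(\Omega)\le C\eps$. Let $f_t$ be the potential for
$(\mu_t,\lambda)$, and let $L_t$ be the loss of the empirical estimator in that model. A
superscript $x$ indicates that $X_1$ has been replaced by $x$.

The function $t\mapsto\E V(\widehat\mu,\widehat\nu)$ is a polynomial with derivative
$n\int\E V(\widehat\mu^x,\widehat\nu)\dot\mu(\dd x)$. By \eqref{eq:subgradient},
$t\mapsto V(\mu_t,\lambda)$ is Lipschitz, with derivative $\dot\mu(f_t)/\eps$ almost
everywhere. Also by \eqref{eq:subgradient},
\[
 n\eps\bigl[V(\widehat\mu^x,\widehat\nu)-V(\widehat\mu^{x'},\widehat\nu)\bigr]
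 \ge\widehat f^{x'}(x)-\widehat f^{x'}(x')\ge f_t(x)-f_t(x')-2L_t^{x'} .
\]
Integrate against $\dot\mu_+(\dd x)\dot\mu_-(\dd x')/\alpha$ and put
$g=\mathrm d\dot\mu_-/\mathrm d\mu_t\le C$. By exchangeability,
\[
 -\frac{\mathrm d}{\mathrm dt}\Psi(\mu_t)\le\frac2\eps\E[L_t\,g(X_1)]
 =\frac2\eps\E[L_t\,\widehat\mu(g)].
\]
The variable $\widehat\mu(g)$ has mean $\alpha$ and variance at most $C\alpha/n$. We have
$\widehat\mu(g)\le2\alpha+(\widehat\mu(g)-\alpha)^2/\alpha$ and $L_t\le\sqrt d$.
Integrating over $t$ gives
\[
 \frac1{Cm}\le C\sup_t\E L_t+\frac C{n\eps}.
\]
The last term equals $C\eps^{d-1}/m$ and is absorbed for small $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:holomorphic}]
In this proof the constants in $O(\cdot)$ do not depend on $D$. Enumerate all the balls
as $B_j$, with centers $x_j$. Then $S_a\lambda$ is a constant multiple of
\[
 \tau=\sum_j\alpha_j^2\lambda_{B_j}+\frac\beta{1-\beta}\,l^{-d}\lambda,
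\]
where each $\alpha_j^2$ is a coordinate of $a$ or one minus a coordinate. Put
$\mathsf e(x,y)=e^{-|x-y|/\eps}$. If $A>0$ solves
\begin{equation}
 A(x)=\int\mathsf e(x,y)A(y)^{-1}\tau(\dd y),\label{eq:self}
\end{equation}
then $f_a=-\eps\log A$ up to a constant.

For $\zeta\in\mathcal S$, give the two balls of $Q$ the values $\alpha_j=e^{\zeta/2}$ and
$\alpha_j=\sqrt{1-e^\zeta}$. All the $\alpha_j$ then have modulus in $[1/4,2]$ and lie in a
sector of opening less than $2.3$. Therefore $A_0=\sum_j\alpha_j\mathsf e(\cdot,x_j)$
satisfies
\[
 |A_0|\ge\tfrac13\sum_j|\alpha_j|\,\mathsf e(\cdot,x_j)\ge\tfrac1{12}e^{-2\sqrt dD}.
\]
The centers are $D\eps/2$-separated, so $A_0=\alpha_j(1+O(1/D))$ on $B_j$. Define two
operators on $C(\Omega)$ by
\[
 \mathsf Tg=\frac1{A_0}\int\mathsf e(\cdot,y)\frac{g(y)}{A_0(y)}\tau(\dd y),\qquad
 \mathsf Pg=\frac1{A_0}\sum_j\alpha_j\mathsf e(\cdot,x_j)\lambda_{B_j}(g).
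\]
Then $\mathsf P1=1$, $\|\mathsf P\|\le3$ and $\mathsf P^2=\mathsf P+O(1/D)$. The balls
contribute $\mathsf P+O(1/D)$ to $\mathsf T$, and the uniform part of $\tau$ contributes
$O(\beta e^{4\sqrt dD})$. So $\mathsf T=\mathsf P+O(1/D)$. It follows that
$\mathrm{Id}-\mathsf P/2$ is a two-sided inverse of $\mathrm{Id}+\mathsf T$ up to
$O(1/D)$. Thus $\|(\mathrm{Id}+\mathsf T)^{-1}\|\le3$ for large $D$.

For $A=A_0(1+h)$, equation \eqref{eq:self} becomes
\[
 h=(\mathrm{Id}+\mathsf T)^{-1}\Bigl(\mathsf T1-1+\mathsf T\frac{h^2}{1+h}\Bigr).
\]
The right side is a contraction on a ball of radius $O(1/D)$, uniformly in $\zeta$. Its
fixed point is holomorphic in $\zeta$, and real for real $\zeta$. Hence
$A=\alpha_j(1+O(1/D))$ on $B_j$. Take $J=-2(\lambda_{B_Q}-\lambda_{B_Q'})(\log A)$, with
the logarithm continued from real $\zeta$, and choose $D$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
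Let the first prior be the product of the uniform laws $\lambda_I$. We modify its factors
one at a time. It suffices to show that the step for $Q$ can raise the mean of
$V(S_a\lambda,S_a\lambda)$ by $\lambda(Q)e^{-CK}$ while preserving $K$ moments.

By \eqref{eq:subgradient} in each argument and the continuity of the potentials,
\[
 \partial_{a_Q}V(S_a\lambda,S_a\lambda)=(1-\beta)\lambda(Q)J(\log a_Q).
\]
Let $\bar J$ be the average of $J$ under the current law of the other coordinates. Let $F$
be the primitive of $e^\zeta\bar J(\zeta)$ on $\mathcal S$ that vanishes at $\log\frac14$.
The conditional mean of $V$ given $a_Q$ is then $(1-\beta)\lambda(Q)F(\log a_Q)$ plus a
constant, and $|F|\le C$.

Put $\zeta_\pm=\log\frac14\pm i\pi$. The function $e^\zeta(-\zeta+\log(1-e^\zeta))$ has the
primitive $-\zeta e^\zeta-(1-e^\zeta)\log(1-e^\zeta)$, whose values at $\zeta_\pm$ differ by
$i\pi/2$. By Lemma~\ref{lem:holomorphic}, $|F(\zeta_+)-F(\zeta_-)|\ge1$.

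Let $P$ be a polynomial of degree at most $K$ with
$\varrho:=\|F\circ\log-P\|_{L^1(\lambda_I)}\le1$. Expanding $P$ in the Legendre polynomials
of $I$ shows that $|P|\le e^{CK}$ on the unit disc. So $F_1(\zeta)=F(\zeta)-P(e^\zeta)$ is
bounded by $e^{CK}$ on $\mathcal S$. Cauchy's estimate for $F_1'$ then gives
$|F_1|\le e^{CK}\sqrt\varrho$ on $\log I$. Apply the maximum principle to $\log|F_1|$ on
$\mathcal S\setminus\log I$. It yields $|F_1(\zeta_\pm)|\le e^{CK}\varrho^{\omega/2}$, where
$\omega>0$ is the harmonic measure of $\log I$ at $\zeta_\pm$. But
$e^{\zeta_+}=e^{\zeta_-}$, so $|F_1(\zeta_+)-F_1(\zeta_-)|\ge1$. Hence
$\varrho\ge e^{-CK}$.

By the Hahn--Banach theorem, there is a real $\psi$ with $|\psi|\le1$ that is
$\lambda_I$-orthogonal to all polynomials of degree at most $K$ and satisfies
$\int\psi\,(F\circ\log)\dd\lambda_I\ge e^{-CK}$. Replace the law of $a_Q$ by
$(1+\psi)\lambda_I$.
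\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Write $\mu=\mu^\gamma$, $\mu'=S_a\mu$ and $\nu'=S_a\lambda$. Define $\bar V$ by
\eqref{eq:dual} with $\bar c=|z|-z_1$ in place of $|z|$. Then
$(V-\bar V)(\mu',\nu')=\eps^{-1}\int x_1\dd(\mu'-\nu')$ is affine in $a$. It remains to show
that $|\bar V(\mu',\nu')-\bar V(\mu,\lambda)|\le C\sqrt\gamma$.

Let $\omega(x,y)$ be the oscillation of $\bar c$ on the product of blocks containing
$(x,y)$. Since $\nabla_z\bar c=\hat z-e_1$, we have
$\omega\le C\min\{1,|\hat z-e_1|+1/|z|\}$. By \eqref{eq:tilt},
$\int(e^\omega-1)\dd\pi^\gamma\le C\sqrt\gamma$.

The map $S_a$ preserves block masses. So
$\sum_{Q,Q'}\pi^\gamma(Q\times Q')\,\mu'(\cdot\mid Q)\otimes\nu'(\cdot\mid Q')$ couples
$\mu'$ and $\nu'$. By data processing, its entropy relative to $\mu'\otimes\nu'$ is at most
$\mathrm{KL}(\pi^\gamma\mid\mu\otimes\lambda)$. Hence
$\bar V(\mu',\nu')\le\bar V(\mu,\lambda)+\int\omega\dd\pi^\gamma$.

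Conversely, write $\pi^\gamma=e^{u\oplus v-\bar c}\mu\otimes\lambda$, so that
$\bar V(\mu,\lambda)=\mu u+\lambda v$. On each block $Q$, put $u'=\log\mu(e^u\mid Q)$ and
$v'=\log\lambda(e^v\mid Q)$. Jensen's inequality gives $\mu'u'+\nu'v'\ge\mu u+\lambda v$.
Also $\iint e^{u'\oplus v'-\bar c}\dd\mu'\dd\nu'\le\int e^\omega\dd\pi^\gamma$. By duality,
$\bar V(\mu',\nu')\ge\bar V(\mu,\lambda)-\int(e^\omega-1)\dd\pi^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) We use the models $(S_a\lambda,S_a\lambda)$. Let $a^0\equiv1/8$. Obtain $a^Q$ by raising
the coordinate $Q$ by $t=C_1^{-1}\sqrt{\ell/m}$, where $C_1\ge8$.
Lemma~\ref{lem:holomorphic} and Cauchy's estimate give $J'\le-1/2$ on $\log I$. Hence
$d_\infty(f_{a^Q},f_{a^0})\ge\eps t/2$.

For one observation, the likelihood ratio of $a^Q$ to $a^0$ is $1+g_Q$. The $g_Q$ are
centered, have disjoint supports, and have second moments at most $Ct^2\eps^d$. There are
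$l^{-d}$ blocks. So the $\chi^2$ divergence of the uniform mixture of the alternatives from
the null is at most
\[
 l^d(1+Ct^2\eps^d)^{2n}\le C\eps^de^{C\ell/C_1^2}\le\tfrac14
\]
for large $C_1$ and small $\eps$. Their total variation distance is then at most $1/4$.
Given an estimator, accept the null when the estimate is within $\eps t/4$ of $f_{a^0}$. A
wrong decision forces a loss of at least $\eps t/4$. The risk is therefore at least
$\frac38\cdot\frac{\eps t}4$.

(b) Take the priors of Lemma~\ref{lem:priors}, with gap $e^{-C_2K}$. Put
$\gamma=e^{-C_3K}$ with $C_3$ large. The condition $\eps\le\gamma^{d+4}$ holds because
$K\le\ell/C$. Let $f_{a,t}$ be the potential for $(S_a\mu_t,S_a\lambda)$. By
\eqref{eq:subgradient},
\[
 V(S_a\mu^\gamma,S_a\lambda)-V(S_a\lambda,S_a\lambda)
 =\frac1\eps\int_0^1(S_a\dot\mu)(f_{a,t})\dd t
 =\frac1\eps\int_0^1\dot\mu(f_{a,t})\dd t+O(\gamma).
\]
The last step holds because $S_a$ moves mass by at most $C\eps$, the potential is
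$1$-Lipschitz, and $\|\dot\mu\|_{L^1}\le C\gamma$.

Apply $\E_0-\E_1$. The first moments of the priors agree, so by Lemma~\ref{lem:affine} the
first term on the left contributes $O(\sqrt\gamma)$. Hence some $t\in[0,1]$ satisfies
$(\E_0-\E_1)\dot\mu(f_{a,t})\ge\frac\eps2e^{-C_2K}$. The functional
$\Theta(f)=\dot\mu(f)/\|\dot\mu\|_{L^1}$ is $1$-Lipschitz for $d_\infty$. We have
$|\Theta(f_{a,t})|\le\sqrt d$ and, by Lemma~\ref{lem:tilt},
\[
 (\E_0-\E_1)\Theta(f_{a,t})\ge C^{-1}\gamma^{d+3}e^{-C_2K}\ge e^{-CK}.
\]

Let $\Prob_0,\Prob_1$ be the mixture laws of the $2n$ observations for this $t$. The
likelihood is a product over blocks of polynomials in $a_Q$. The degree of each is at most
the number of observations in $Q$. So the two mixture densities coincide wherever no block
holds more than $K$ observations. Therefore
\[
 \mathrm{TV}(\Prob_0,\Prob_1)\le\eps^{-d}\binom{2n}K(C\eps^d)^K\le\eps^{-d}(Cm/K)^K .
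\]
Given an estimator $\widetilde f$, clip $\Theta(\widetilde f)$ to $[-\sqrt d,\sqrt d]$. Its
means under $\Prob_0$ and $\Prob_1$ differ by at most
$2\sqrt d\,\mathrm{TV}(\Prob_0,\Prob_1)$. Its mean under $\Prob_i$ differs from
$\E_i\Theta(f_{a,t})$ by at most the worst-case risk of $\widetilde f$. The triangle
inequality proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Part (a) combines Theorems~\ref{thm:upper}, \ref{thm:empirical} and~\ref{thm:minimax}(a)
with $\Remp\ge\Rmin$. For (b), take $K=\lfloor\eta\ell/(2C)\rfloor$ in
Theorem~\ref{thm:minimax}(b). The first term is at least $\eps^{\eta/2}$, and the second is
$O(\eps)$ if $C_\eta$ is large. For (c), take $K=\lceil(d+1)/\eta\rceil$. The first term is
a positive constant, and the second tends to zero.
\end{proof}

\begin{thebibliography}{99}
\raggedright

\bibitem{Bel} D.~Belomestny. Uniform statistical convergence of empirical Sinkhorn
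potentials with exponential and polynomial dependence on the regularization parameter.
\emph{arXiv:2608.29152}, 2026.

\bibitem{BG} L.~Boccardo and T.~Gallou\"et. Non-linear elliptic and parabolic equations
involving measure data. \emph{Journal of Functional Analysis}, 87:149--169, 1989.

\bibitem{CDPS} G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer. Convergence of entropic
schemes for optimal transport and gradient flows. \emph{SIAM Journal on Mathematical
Analysis}, 49:1385--1418, 2017.

\bibitem{Fre} D.~A.~Freedman. On tail probabilities for martingales. \emph{The Annals of
Probability}, 3:100--118, 1975.

\bibitem{GKRS} Z.~Goldfeld, K.~Kato, G.~Rioux, and R.~Sadhu. Limit theorems for entropic
optimal transport maps and the Sinkhorn divergence. \emph{Electronic Journal of
Statistics}, 18:980--1041, 2024.

\bibitem{GLN} A.~Gonz\'alez-Sanz, J.-M.~Loubes, and J.~Niles-Weed. Weak limits of entropy
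regularized optimal transport: potentials, plans and divergences.
\emph{arXiv:2207.07427}, 2022.

\bibitem{GMS} A.~Gonz\'alez-Sanz, G.~Mordant, and S.~Sheng. Empirical optimal transport
potentials: fast rates and a functional central limit theorem. \emph{arXiv:2608.00649},
2026.

\bibitem{GNS} A.~Gonz\'alez-Sanz, M.~Nutz, and A.~J.~Stromme. Finite-sample bounds for
regularized optimal transport. \emph{arXiv:2606.25947}, 2026.

\bibitem{LNS} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm
of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem{LOW} P.~K.~Leung, R.~Okada, and S.~L.-H.~Wong. Minimax estimation in entropic
optimal transport. \emph{arXiv:2612.36049}, 2026.

\bibitem{Mor} G.~Mordant. The statistics of entropic optimal transport with decreasing
regularisation. \emph{arXiv:2412.12007}, 2024.

\bibitem{Mos} J.~Moser. A new proof of De Giorgi's theorem concerning the regularity
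problem for elliptic differential equations. \emph{Communications on Pure and Applied
Mathematics}, 13:457--468, 1960.

\bibitem{Nutz} M.~Nutz. \emph{Introduction to Entropic Optimal Transport}. Lecture notes,
Columbia University, 2021.

\bibitem{RS} P.~Rigollet and A.~J.~Stromme. On the sample complexity of entropic optimal
transport. \emph{The Annals of Statistics}, 53:61--90, 2025.

\bibitem{Ste} L.~A.~Stefanski. Unbiased estimation of a nonlinear function of a normal
mean with application to measurement error models. \emph{Communications in Statistics,
Theory and Methods}, 18:4335--4358, 1989.

\bibitem{Str} A.~J.~Stromme. Minimum intrinsic dimension scaling for entropic optimal
transport. \emph{arXiv:2306.03398}, 2023.

\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via
best polynomial approximation. \emph{IEEE Transactions on Information Theory},
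62:3702--3720, 2016.

\end{thebibliography}
\end{document}
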